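# Measuring the value of each step of $n$-step mixed integer rounding for finite master cyclic group polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two relaxations of the master cyclic group polyhedron of order $N$. One is given by all $n$-step mixed integer rounding (MIR) inequalities, and the other by those with at most $m$ steps. Let $\rho(N,m)$ be the worst ratio of their bounds over all right-hand sides and nonnegative objectives. We show that, whenever $N\ge 6\cdot2^m$, a single $(m+1)$-step MIR facet gives $\rho(N,m)\ge N/(25m(m+1)2^m)$. For almost all $N$, and for all $m$ simultaneously, $\rho(N,m)$ equals $\max\{1,N/2^m\}$ up to a factor polylogarithmic in $N$. For every $N$, we have $\rho(N,m)\le 1/(1-N2^{-m})$ once $2^m>N$. Exceptional orders do exist: for each $\varepsilon>0$ there are infinitely many $N$ for which the ratio stays within a polylogarithmic factor of $N$ for all $m\le(1-\varepsilon)\log_2N$. The proofs rest on an implicit description of the $n$-step MIR functions by convex combinations of fractional-part functions.

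*Keywords:* Integer programming; Mixed integer rounding; Group problem; Facet; Strength of cutting planes

## 1. Introduction

The group relaxations of Gomory (1969) and Gomory and Johnson (1972a,b) are a standard source of cutting planes for integer programming. For the cyclic group $C_N=\{0,\frac1N,\dots,\frac{N-1}N\}$ and $r\in\{1,\dots,N-1\}$, the *finite master cyclic group polyhedron* is

$$P(C_N,\tfrac rN)=\operatorname{conv}\Big\{x\in\mathbb Z_+^{N-1}:\ \sum_{j=1}^{N-1}\tfrac jNx_j\equiv\tfrac rN \bmod 1\Big\}.$$

Dash and Günlük (2006) obtained facets of this polyhedron by applying mixed integer rounding (MIR) twice. Kianfar and Fathi (2009) extended the construction to any number $n$ of steps and proved that the resulting functions are facets for the infinite group problem. Kianfar and Fathi (2010) gave conditions under which they also generate facets of $P(C_N,\frac rN)$.

These facet results leave open how much is gained by taking more steps. Can the third step, or the hundredth, substantially improve the bound given by *all* inequalities with fewer steps? After how many steps does the improvement end?

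Following Goemans (1995), we measure the gain by a worst-case ratio. Let $\rho(N,m)$ be the largest factor by which the bound from all $n$-step MIR inequalities can exceed the bound from those with $n\le m$. We prove the following.

- For all $N$ and $m$,
$$\frac{N}{25m(m+1)2^m}\le\rho(N,m)\le N.$$
If $N\ge6\cdot2^m$, the lower bound comes from one $(m+1)$-step facet. Thus, for each fixed $m$, one more step can gain a factor of order $N$, which is the most that any valid inequality can gain (Theorems 3 and 4).
- If $2^m>N$, then $\rho(N,m)\le1/(1-N2^{-m})$ (Theorem 4). So for every $N$, the number of steps needed to come within a fixed factor greater than 1 of the whole family lies between $\log_2N-2\log_2\log_2N-O(1)$ and $\log_2N+O(1)$.
- For almost all $N$ and all $m$, $\rho(N,m)=O(1+2^{-m}N\log^4N)$ (Theorem 5). For these orders, $m$ steps divide the worst-case ratio by $2^m$, up to polylogarithmic factors, until it reaches 1.
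- For each $\varepsilon>0$ there are infinitely many $N$ with $\rho(N,m)\ge N/(\log N)^{O_\varepsilon(1)}$ for all $m\le(1-\varepsilon)\log_2N$ (Theorem 6). Hence "almost all" cannot be replaced by "all".

The closest earlier results concern one step. Basu and Molinaro (2015) showed that the scaled 1-step inequalities, which are the $k$-cuts of Cornuéjols et al. (2003), give the split closure of a one-row corner relaxation. They also gave pure integer corner relaxations whose split closure is arbitrarily weak relative to the integer hull, complementing a mixed integer example of Basu et al. (2011). Averkov et al. (2018) studied a different hierarchy, that of intersection cuts ordered by the number of facets of the lattice-free set. Two-step inequalities were studied computationally by Dash et al. (2010). We know of no earlier estimate of $\rho(N,m)$ as a function of $m$.

Section 2 recalls the $n$-step MIR functions, and Section 3 gives the description of them on which all our proofs depend. Sections 4 and 5 contain the lower and upper bounds. Section 6 treats the exceptional orders, and Section 7 treats continuous variables.

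## 2. Background

We write $\{u\}=u-\lfloor u\rfloor$ and $u^+=\max\{u,0\}$. Logarithms without a base are natural.

Let $f\in(0,1)$ and let $\alpha=(\alpha_1,\dots,\alpha_n)$ be positive with $\alpha_1=1$. For $u\in[0,1)$ define

$$u_1=u,\qquad \nu_i=\lfloor u_{i-1}/\alpha_i\rfloor,\qquad u_i=u_{i-1}-\nu_i\alpha_i\quad(i=2,\dots,n).$$

Denote the remainders $u_i$ of $u=f$ by $b_i$, and put

$$\sigma=1-f,\qquad k_i=\lceil b_{i-1}/\alpha_i\rceil,\qquad K_1=1,\qquad K_i=k_2\cdots k_i.$$

**Definition 1** (Kianfar and Fathi, 2009). Suppose that $b_i>0$ and $k_i\alpha_i\le\alpha_{i-1}$ for $i=2,\dots,n$. For $u\in[0,1)$ let $\mu$ be the least index with $u_\mu\ge b_\mu$, and let $\mu=n$ if there is none. The *$n$-step MIR function* for the right-hand side $f$ is the function of period 1 given by

$$g(u)=\frac{F(u)-u}{\sigma},\qquad F(u)=\sum_{i=2}^{\mu}\frac{\nu_i}{K_i}+\frac{\min\{1,u_\mu/b_\mu\}}{K_\mu}. \tag{1}$$

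This is the function $g_+^{\alpha,f}$ of Kianfar and Fathi (2010), with $F=\delta^{n,f}/K_n$ in their notation.

Let $t$ be an integer with $f=\{tr/N\}\neq0$, and let $g$ be an $n$-step MIR function for $f$. We call

$$\pi x\ge1,\qquad \pi_j=g(tj/N), \tag{2}$$

an *$n$-step MIR inequality* with multiplier $t$. Positive $t$ gives the positive functions of Kianfar and Fathi with first parameter $1/t$, and negative $t$ gives their negative functions. The $\alpha_i$ may be any admissible real numbers, so the breakpoints of $g$ need not lie in $C_N$.

**Theorem 1** (Kianfar and Fathi, 2009; 2010, Lemma 1). *Every inequality (2) is valid for $P(C_N,\frac rN)$. If $t=1$ and every $\alpha_i$ is a multiple of $1/N$, it defines a facet.*

Let $Q_m(N,r)$ be the set of $x\in\mathbb R_+^{N-1}$ that satisfy all inequalities (2) with $n\le m$, and let $Q_\infty(N,r)=\bigcap_mQ_m(N,r)$.

**Definition 2.** $\rho(N,m)$ is the least $\rho\ge1$ such that $\pi x\ge1/\rho$ for every $r$, every $x\in Q_m(N,r)$ and every inequality (2), with any number of steps.

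Equivalently, $\rho(N,m)$ is the least $\rho\ge1$ such that

$$\min\{cx:x\in Q_\infty(N,r)\}\le\rho\,\min\{cx:x\in Q_m(N,r)\}$$

for all $r$ and all $c\ge0$. Indeed, Definition 2 says that $\rho Q_m\subseteq Q_\infty$, and for the converse one takes $c=\pi$.

## 3. Describing $n$-step MIR functions implicitly

Fix $f$ and $\sigma=1-f$. A *system* is a finite list of *terms* $(K_i,\omega_i)$, with $K_i$ a positive integer and $\omega_i\ge0$, such that

$$\sum_i\omega_i=1\qquad\text{and}\qquad D:=\sum_i\omega_id_i<1,\qquad\text{where }d_i=\sigma K_i.$$

It is *nested* if $K_1=1$ and each $K_i$ divides the next. Put $\Phi(w)=\sum_i\omega_i\{K_iw\}$.

For fixed $u$, consider the map $v\mapsto v-\Phi(u+\sigma v)$. It is right-continuous, has slope $1-D>0$ between its jumps, and jumps only upward. It is negative for $v<0$ and positive at $v=1$. Hence there is a unique number $\varphi(u)\in[0,1]$ such that, for all real $v$,

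$$\varphi(u)\le v\iff\sum_i\omega_i\{K_iu+d_iv\}\le v. \tag{3}$$

We call $\varphi$ the *function of the system*.

**Theorem 2.** *The MIR functions for $f$ with at most $m$ steps are exactly the functions of nested systems with at most $m$ terms.*

Passing from a periodic function $g$ to the monotone function $F(u)=u+\sigma g(u)$ is a familiar device; see Richard et al. (2009) and Dey and Richard (2010). The additional step here is to take $F$ as the independent variable. In that variable, $g$ becomes a convex combination of fractional-part functions.

**Proof.** Let $g$ be as in Definition 1. Put $\gamma_i=\alpha_i-b_i$, $\gamma_{n+1}=0$ and $\sigma\omega_i=\gamma_i-\gamma_{i+1}$. Since $b_i=(k_{i+1}-1)\alpha_{i+1}+b_{i+1}$, we have

$$\sigma\omega_i=\alpha_i-k_{i+1}\alpha_{i+1}\ge0\quad(i<n),\qquad\sigma\omega_n=\alpha_n-b_n>0.$$

Also $\sum_i\omega_i=\gamma_1/\sigma=1$, and a telescoping sum gives

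$$D=1-K_nb_n<1. \tag{4}$$

So the pairs $(K_i,\omega_i)$ form a nested system.

Fix $u\in[0,1)$ and write $F=F(u)$. Define $y_\mu=\min\{1,u_\mu/b_\mu\}$ and $y_{i-1}=(\nu_i+y_i)/k_i$ for $i=\mu,\dots,2$. Then $y_1=F$ and $y_i\equiv K_iF\pmod1$. For $2\le i\le\mu$ we have $u_{i-1}<b_{i-1}$, so $0\le\nu_i\le k_i-1$. Telescoping again,

$$\begin{aligned}
S:=\sigma\sum_{i<\mu}\omega_iy_i+\gamma_\mu y_\mu
&=\sum_{i<\mu}\big(\alpha_iy_i-\alpha_{i+1}(\nu_{i+1}+y_{i+1})\big)+(\alpha_\mu-b_\mu)y_\mu\\
&=\sigma g(u)+u_\mu-b_\mu y_\mu.
\end{aligned}$$

If $u_\mu<b_\mu$, then $\mu=n$ and all $y_i$ lie in $[0,1)$. Therefore $\sigma\Phi(F)=S=\sigma g(u)$.

If $u_\mu\ge b_\mu$, then all $y_i$ lie in $(0,1]$, and $K_iF$ is an integer for $i\ge\mu$. Writing $\Phi(F-)$ for the left limit, we get

$$\sigma\Phi(F-)=S\ge\sigma g(u),\qquad \sigma\Phi(F)\le S-\gamma_\mu=\sigma g(u)+u_\mu-\alpha_\mu<\sigma g(u).$$

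In both cases $\Phi(F)\le g(u)\le\Phi(F-)$, where $F=u+\sigma g(u)$. Thus the strictly increasing map $v\mapsto v-\Phi(u+\sigma v)$ is nonnegative at $v=g(u)$ and negative to the left of it. This proves $g=\varphi$.

Conversely, take a nested system. After deleting final terms of weight zero, it has $n\le m$ terms and $\omega_n>0$. Define

$$k_i=\frac{K_i}{K_{i-1}},\qquad \gamma_i=\sigma\sum_{l\ge i}\omega_l,\qquad \alpha_i=\frac{1-\sum_{l<i}\omega_ld_l}{K_i},\qquad b_i=\alpha_i-\gamma_i.$$

Then $\alpha_1=1$, $b_1=f$ and $K_ib_i\ge1-D>0$, so $0<b_i<\alpha_i$. Moreover,

$$\alpha_{i-1}-k_i\alpha_i=\sigma\omega_{i-1}\ge0,\qquad b_{i-1}=(k_i-1)\alpha_i+b_i.$$

Hence $\alpha$ satisfies Definition 1 with these $b_i$ and $k_i$. The first part of the proof, applied to $\alpha$, returns the given system. ∎

Terms with equal $K_i$ can be merged, so from now on we take the $K_i$ of a nested system to be strictly increasing. Then $K_i\ge2^{i-1}$, and $K_i$ has at least $i-1$ prime factors, counted with multiplicity.

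**Example 1.** Take $\alpha=(1,\frac5{20},\frac2{20})$ and $f=\frac8{20}$, the parameters of Example 1 in Kianfar and Fathi (2010). Then $K=(1,2,4)$ and $\omega=\frac1{12}(10,1,1)$. So $g(u)$ is the least $v$ for which $w=u+\frac35v$ satisfies $10\{w\}+\{2w\}+\{4w\}\le12v$.

## 4. Using one more step to generate much stronger facets

**Theorem 3.** *Let $m\ge1$ and $N\ge6\cdot2^m$. There are a right-hand side $\frac rN$, an $(m+1)$-step MIR inequality $\pi x\ge1$ defining a facet of $P(C_N,\frac rN)$, and a point $\bar x\in Q_m(N,r)$ with $m+1$ nonzero coordinates, such that*

$$\pi\bar x\le\frac{25m(m+1)2^m}{N}.$$

*Consequently $\rho(N,m)\ge N/(25m(m+1)2^m)$ for all $N\ge2$ and $m\ge1$.*

**Proof.** The last assertion is trivial for $N<6\cdot2^m$, so it follows from the first.

*The facet.* Put $a_0=N$. For $j=1,\dots,m$, put $a_j=(a_{j-1}-\kappa_j)/2$, where $\kappa_j\in\{3,4\}$ is chosen to make $a_j$ an integer. The numbers $s_j=N2^{-j}-a_j$ satisfy $s_0=0$ and $2s_j=s_{j-1}+\kappa_j$. Hence $\frac32\le s_j<4$ for $j\ge1$, and $a_m>2$.

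Let $r_j=a_{j+1}+\dots+a_m+1$ and $r=r_0$. We have $r_m=1<a_m$, and $r_j<a_j$ implies $r_{j-1}=a_j+r_j<2a_j<a_{j-1}$. So $0<r_j<a_j$ for all $j$. It follows that

$$\alpha=(1,a_1/N,\dots,a_m/N)$$

satisfies Definition 1 for $f=r/N$, with $b_{j+1}=r_j/N$ and all $k_i=2$. By Theorem 1, the inequality $\pi x\ge1$ with these parameters and $t=1$ defines a facet.

We add an index $*$, with $a_*=N-1$ and $s_*=1$, and let $J=\{1,\dots,m,*\}$. Formula (1) gives $F(a_j/N)=2^{-j}$ for $1\le j\le m$, and $F(a_*/N)=1$. Thus

$$\pi_{a_j}=\frac{s_j}{N-r}\quad(j\in J),\qquad N-r=N2^{-m}+\sum_{j=1}^ms_j-1>N2^{-m}.$$

*The point.* Put $v_j=s_j/(25m)$ for $j\in J\cup\{0\}$. Let $\bar x_{a_j}=1/v_j$ for $j\in J$, and let the other coordinates of $\bar x$ be zero. Then $\pi\bar x=25m(m+1)/(N-r)$, which is within the stated bound.

It remains to show that $\bar x\in Q_m(N,r)$. Suppose that $\bar x$ violates an inequality (2) with multiplier $t$, whose function $\varphi$ has the system $(K_i,\omega_i)$. Then $\varphi(ta_j/N)\le v_j$ for every $j\in J$. By Theorem 2, it suffices to deduce that the system has at least $m+1$ terms.

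For $j\in J\cup\{0\}$ define

$$y_{ij}=\{K_ita_j/N+d_iv_j\},\qquad \tau_j=v_j-\sum_i\omega_iy_{ij}.$$

By (3), $\tau_j\ge0$. Also $y_{i0}=\tau_0=0$. Put $V=\sum_{j=1}^mv_j-v_*$, and note that

$$V<\sum_{j\in J}v_j<\frac{4m+1}{25m}\le\frac15. \tag{5}$$

Modulo $N$ we have $2a_j-a_{j-1}-\kappa_ja_*\equiv0$ and $\sum_{j=1}^ma_j-a_*\equiv r$. In addition, $2v_j-v_{j-1}-\kappa_jv_*=0$ and $K_itr/N\equiv-d_i\pmod 1$. Therefore the following numbers are integers:

$$z_{ij}=2y_{ij}-y_{i,j-1}-\kappa_jy_{i*}\quad(1\le j\le m),\qquad z_i=\sum_{j=1}^my_{ij}-y_{i*}+d_i(1-V).$$

They have three properties.

1. $z_i\ge0$ and $z_{ij}\le1$, because all $y_{ij}$ lie in $[0,1)$.
2. If $z_{ij}=1$, then $y_{ij}\ge\frac12+\frac32y_{i*}$. If this happens for two values of $j$, then $z_i>1$.
3. If $z_i=0$, then $y_{i*}>\sum_{j=1}^my_{ij}$. So $z_{ij}<0$, and hence $z_{ij}\le-1$, for every $j$. Taking $j=1$ gives $y_{i*}\ge\frac14$.

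Say that term $i$ *covers* $j\in\{1,\dots,m\}$ if $z_i=z_{ij}=1$. By property 2, a term covers at most one index. Checking the cases $z_i=0$, $z_i=1$ and $z_i\ge2$ shows that

$$z_{ij}\le z_i-1\quad\text{unless term }i\text{ covers }j. \tag{6}$$

Now take weighted sums. With $T=\sum_{j=1}^m\tau_j$,

$$\sum_i\omega_iz_{ij}=-2\tau_j+\tau_{j-1}+\kappa_j\tau_*\ge3\tau_*-2\tau_j, \tag{7}$$

$$\sum_i\omega_i(z_i-1)=\tau_*-T-(1-D)(1-V)<\tau_*-T. \tag{8}$$

If no term covers $j$, then (6)–(8) give $2\tau_j>T+2\tau_*$. This can hold for at most one $j$. If it holds for some $j$, then $T>\tau_*$, and (8) shows that some term has $z_i=0$.

So there are either $m$ distinct covering terms, or $m-1$ distinct covering terms and a term with $z_i=0$. By properties 2 and 3, each of these $m$ terms has $y_{ij}\ge\frac14$ for some $j\in J$.

On the other hand, (5) gives $\sum_i\omega_i\sum_{j\in J}y_{ij}<\frac15$. Hence some term has $\sum_{j\in J}y_{ij}<\frac15$. It differs from the $m$ terms already found, so the system has at least $m+1$ terms. ∎

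**Example 2.** For $m=2$ and $N=10000$ we obtain $a_1=4998$, $a_2=2497$ and $r=7496$. Restricted to the three relevant variables, the 3-step facet is

$$2x_{4998}+3x_{2497}+x_{9999}\ge2504.$$

The point $(25,\frac{50}3,50)$ satisfies every 1-step and 2-step MIR inequality, for all multipliers and parameters. Its left-hand side in the facet is only $150$.

## 5. Bounding the gain from further steps

We begin with two comparisons between functions. Both use (3) and the inequality $\{a+\eta\}\le\{a\}+\eta$ for $\eta\ge0$.

**Lemma 1.** *Let $\varphi$ be the function of a nested system, and let $H>1$. Delete the terms with $d_i\ge H$ and rescale the remaining weights to sum to 1. The result is a nested system, and its function $\psi$ satisfies $\psi\le\frac H{H-1}\varphi$ on $\mathbb R$.*

**Proof.** Let $w$ be the deleted weight. Then $Hw\le D<1$, so $w<1$. The first term is retained because $d_1=\sigma<1$. The new value $D'$ of $D$ satisfies

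$$D'<\frac{1-Hw}{1-w}\le1,$$

so we have a nested system. Let $\Psi$ be its analogue of $\Phi$. For $v=\varphi(u)$ and $v'=Hv/(H-1)$,

$$\Psi(u+\sigma v')\le\Psi(u+\sigma v)+D'(v'-v)\le\frac v{1-w}+\frac{1-Hw}{1-w}\cdot\frac v{H-1}=v'.$$

By (3), $\psi(u)\le v'$. ∎

**Lemma 2.** *Let $\varphi$ be the function of a system, and let $W=\sum_i\omega_i(1-d_i)^+$, so that $W\ge1-D>0$. For each term with $d_i<1$, let $g_i$ be the 1-step MIR function for the right-hand side $\{K_if\}=1-d_i$. Then for all real $u$,*

$$\sum_{i:\,d_i<1}\frac{\omega_i(1-d_i)}W\,g_i(K_iu)\le\Big(1+\frac1W\Big)\varphi(u).$$

**Proof.** Put $v=\varphi(u)$ and $y_i=\{K_iu+d_iv\}$. For $d_i<1$, let $v_i'=v+y_i/(1-d_i)$. Then

$$\{K_iu+d_iv_i'\}\le y_i+d_i(v_i'-v)=v_i'-v\le v_i'.$$

The function $g_i$ has the one-term system $(1,1)$, with $d_i$ in the role of $\sigma$. So (3) gives $g_i(K_iu)\le v_i'$. Multiply by $\omega_i(1-d_i)$, sum, and use $\sum_i\omega_iy_i\le v$. ∎

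By (1) and (4), the two slopes of an $n$-step MIR function are $D/(\sigma(1-D))$ and $-1/\sigma$. The ratio of their absolute values is $\chi=D/(1-D)$, and $1/W\le1+\chi$. Thus a large gain over the split closure requires very unequal slopes.

**Corollary 1.** *Suppose the positive slope of the function $g$ in (2) is $\chi$ times the absolute value of its negative slope. Then $\pi x\ge1/(2+\chi)$ for all $x\in Q_1(N,r)$, regardless of $n$ and $N$.*

Let $\Omega(M)$ be the number of prime factors of $M$, counted with multiplicity. Define

$$\Delta(N,m)=\min\{|M-N|:\ M\ge1\text{ an integer},\ \Omega(M)\ge m-1\}.$$

**Theorem 4.** *Let $N\ge2$ and $m\ge1$.*

*(a) Every valid inequality $\pi x\ge1$ for $P(C_N,\frac rN)$ with $\pi\ge0$ satisfies $\pi x\ge1/N$ on $Q_1(N,r)$. In particular, $\rho(N,m)\le N$.*

*(b) Suppose $\frac rN$ has order $q$ in $C_N$ and $2^m>q$. For every inequality (2) there is one with at most $m$ steps whose coefficients satisfy $\pi'\le\pi/(1-q2^{-m})$. In particular, $\rho(N,m)\le1/(1-N2^{-m})$ if $2^m>N$.*

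*(c) If $\Delta(N,m)>0$, then $\rho(N,m)\le10+4N/\Delta(N,m)$.*

**Proof.** (a) Let $G$ be the subgroup generated by the elements $j/N$ with $\pi_j<1/N$. Every element of $G$ is a sum of fewer than $N$ of these generators, so validity implies $r/N\notin G$. The 1-step inequality with multiplier $t=|G|$ is therefore defined. Its coefficients vanish on $G$ and are at most $1\le N\pi_j$ elsewhere.

(b) Here $\sigma\ge1/q$, so $d_i\ge2^m/q$ for all $i>m$. Apply Lemma 1 with $H=2^m/q$, and then Theorem 2.

(c) Let $x\in Q_m(N,r)$ and take an inequality (2). Lemma 1 with $H=2$ gives an inequality (2) with coefficients $\pi'\le2\pi$ whose system has all $d_i<2$. Let $l$ be the number of terms of this system, and let $W$ and $D$ refer to it.

If $l\le m$, then $\pi x\ge\frac12$. If $W\ge\frac14$, then Lemma 2 gives $\pi x\ge\frac1{10}$. So suppose that $l>m$ and $W<\frac14$. Since

$$\sum_i\omega_i|1-d_i|=2W-(1-D)<2W,$$

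some term has $|1-d_i|<2W$. This term has $d_i>\frac12$. The $d_i$ at least double from one term to the next and stay below 2, so $i\ge l-1\ge m$.

The integer $M=Nd_i=(N\sigma)K_i$ therefore satisfies $\Omega(M)\ge m-1$ and $|M-N|<2WN$. Hence $1/W<2N/\Delta(N,m)$, and Lemma 2 gives

$$\pi x\ge\frac1{2+4N/\Delta(N,m)}.\qquad∎$$

Most integers are far from every integer with many prime factors. For such orders, part (c) nearly matches Theorem 3.

**Theorem 5.** *As $X\to\infty$, all but $O(X/\log X)$ of the integers $2\le N\le X$ satisfy, for all $m\ge1$ simultaneously,*

$$\max\Big\{1,\ \frac{1}{25m(m+1)}\cdot\frac N{2^m}\Big\}\le\rho(N,m)\le10+8(\log X)^4\,\frac N{2^m}.$$

**Proof.** Only the upper bound remains to be shown. Put $k=m-1$ and $\ell=\log X$. If $2^k<\ell^4$, use Theorem 4(a). If $2^k>X$, use Theorem 4(b). For the other $O(\ell)$ values of $k$, Theorem 4(c) gives the bound unless

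$$\Delta(N,k+1)<2^k/\ell^4. \tag{9}$$

If (9) holds, then $N$ is within $2^k/\ell^4$ of an integer $M\le2X$ with $\Omega(M)\ge k$. We count these $M$ by a standard argument. Write $M=2^aM'$ with $M'$ odd. For a given $M'$, at most $2X\,2^{\Omega(M')-k}/M'$ exponents $a$ are possible. By Mertens' theorem, the number of such $M$ is at most

$$2^{1-k}X\prod_{\substack{2<p\le2X\\ p\text{ prime}}}\Big(1-\frac2p\Big)^{-1}=O(2^{-k}X\ell^2).$$

Each $M$ accounts for at most $3\cdot2^k/\ell^4$ values of $N$. So (9) holds for $O(X/\ell^2)$ values of $N$. Summing over $k$ completes the proof. ∎

## 6. Group orders for which the gain persists

Theorem 4(c) suggests that orders close to a power of 2 may behave differently. For some of them, the ratio stays near the upper bound $N$ until almost $\log_2N$ steps are used.

**Theorem 6.** *For every $\varepsilon\in(0,\frac12)$ there is a constant $C$ with the following property. For every sufficiently large $n$ there is an integer $N$, with $2^n-n^C\le N<2^n$, such that*

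$$\rho(N,m)\ge N/n^C\qquad\text{for all }m\le(1-\varepsilon)n.$$

The proof compares the number of sets on which $(n+1)$-step functions can be very small with the corresponding number for $m$-step functions.

Let $K=2^n$, let $R<K/4$ be an odd prime, and put $N=K-R$ and $r=R$. For $c\in\{1,\dots,R-1\}$, define $E(c)\in\{0,\dots,K-1\}$ by

$$R\,E(c)\equiv-c\pmod K.$$

Let $\xi(c)\in\{0,1\}^n$ list the binary digits of $E(c)/K$. For $\lambda\in[1,2]^n$, put $|\lambda|=\sum_j\lambda_j$ and

$$A(\lambda)=\{c:\ \lambda\cdot\xi(c)<|\lambda|\,c/R\}.$$

Call $\lambda$ *generic* if $\lambda\cdot\xi(c)\ne|\lambda|c/R$ for every $c$. Almost every $\lambda$ is generic. Since $E(R-c)=K-1-E(c)$, the digits of $c$ and $R-c$ are complementary. So for generic $\lambda$, exactly one of $c$ and $R-c$ belongs to $A(\lambda)$.

**Lemma 3.** *For every $\lambda\in[1,2]^n$ there is an inequality (2) for $P(C_N,\frac RN)$, with at most $n+1$ steps, such that $\pi_c\le R/N$ for all $c\in A(\lambda)$.*

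**Proof.** Choose $t$ with $tR\equiv-1\pmod N$, so that $\sigma=1/N$. The number $a=(NE(c)-c)/K$ is an integer with $Ra\equiv Ka\equiv-c\pmod N$. Hence $a\equiv tc\pmod N$, and

$$\frac{tc}N+\sigma\frac cK\equiv\frac{E(c)}K\pmod1. \tag{10}$$

Take $\beta$ slightly larger than $R/(K|\lambda|)$. Use the terms $(2^i,\omega_i)$, $i=0,\dots,n$, with

$$\omega_0=2\beta\lambda_1,\qquad\omega_i=\beta(2\lambda_{i+1}-\lambda_i)\quad(0<i<n),\qquad\omega_n=1-\sum_{i<n}\omega_i.$$

These weights are nonnegative, since $\lambda\in[1,2]^n$ and $\sum_{i<n}\omega_i\le2\beta|\lambda|<1$.

The $j$th binary digit of $w$ is $2\{2^{j-1}w\}-\{2^jw\}$. So $\Phi(w)=\beta\lambda\cdot\xi$ whenever $w$ is a multiple of $1/K$ with digits $\xi$. At $w=1-1/K$ this reads $1-DN/K=\beta|\lambda|>R/K$. Thus $D<1$, and the terms form a nested system.

If $\beta$ is close enough to $R/(K|\lambda|)$, then $\Phi(E(c)/K)\le c/K$ for all $c\in A(\lambda)$. By (3) and (10), $\pi_c\le c/K\le R/N$. ∎

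Let $I=\{c:\ \frac12\le c/R<\frac12+\frac1n\}$. The next lemma uses the principle that limited independence suffices for linear threshold tests (compare Diakonikolas et al., 2010). We need only a qualitative version, which follows from the method of moments.

**Lemma 4.** *For every $\delta\in(0,1)$ there is a constant $C'$ such that, for all large $n$, some odd prime $R\le n^{C'}$ has the following property. The set $I$ is nonempty, and whenever $\lambda,\lambda'\in[1,2]^n$ make an angle of at least $\delta$, the sets $A(\lambda)$ and $A(\lambda')$ differ on at least $\delta|I|/10$ elements of $I$.*

**Proof.** Put $e_j(c)=2\xi_j(c)-1$. We first show that, for each fixed $k$ and all large $n$, there is an odd prime $R\le n^{O_k(1)}$ with

$$\Big|\frac1{|I|}\sum_{c\in I}\prod_{j\in S}e_j(c)\Big|\le n^{-k}\qquad\text{for all }S\subseteq\{1,\dots,n\},\ 1\le|S|\le k. \tag{11}$$

The map $c\mapsto y=(RE(c)+c)/K$ permutes $\{1,\dots,R-1\}$. The first $n$ binary digits of $y/R$ are $\xi(c)$, and $\{2^ny/R\}=c/R$. Let $h$ and $h_0$ have period 1, where $h$ is $-1$ on $[0,\frac12)$ and $1$ on $[\frac12,1)$, and $h_0$ is the indicator of $[\frac12,\frac12+\frac1n)$. The sum in (11) equals $\sum_{w\in C_R}G(w)$, where

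$$G(w)=h_0(2^nw)\prod_{j\in S}h(2^{j-1}w).$$

Independence of binary digits gives $\int_0^1G=0$.

Replace $h$ and $h_0$ by their Fejér means of degree $L=n^{k+3}$, and call the resulting product $G_L$. Each mean is bounded by 1 in absolute value. At distance $\eta$ from the jumps of the original function, its error is $O(\min\{1,1/(L\eta)\})$. Its average absolute error is therefore $O(L^{-1}\log L)$, both on $[0,1]$ and on $C_R$ when $R\ge L$. Doubling preserves the uniform measure on both sets. Hence both averages of $|G-G_L|$ are $O(kL^{-1}\log L)$.

The frequencies of $G_L$ have the form $p_02^n+\sum_{j\in S}p_j2^{j-1}$ with integers $|p_j|\le L$. Over all $S$ there are $n^{O_k(1)}$ such integers, and each nonzero one has $O_k(n)$ prime factors. By the prime number theorem, some odd prime $R$ with $L\le R\le n^{O_k(1)}$ divides none of the nonzero frequencies. For this $R$, the average of $G_L$ over $C_R$ equals its integral. Since $|I|\ge R/(2n)$, the left side of (11) is $O(nkL^{-1}\log L)$. This proves (11).

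For $c\in I$, membership in $A(\lambda)$ means $\lambda\cdot e(c)<|\lambda|(2c/R-1)$, and the right side lies in $[0,4)$. It therefore suffices to prove the following claim. There are $k$ and $n_0$, depending only on $\delta$, such that for $n\ge n_0$, every random sign vector $e$ with the bounds (11) satisfies

$$\Pr(\lambda\cdot e<0,\ \lambda'\cdot e\ge4)\ge\delta/10$$

for all $\lambda,\lambda'\in[1,2]^n$ at angle at least $\delta$.

If not, take counterexamples with $k,n\to\infty$, and pass to a subsequence along which the angles converge to some $\theta\in[\delta,\pi/2]$. Consider the pair

$$\big(\lambda\cdot e/\|\lambda\|_2,\ \lambda'\cdot e/\|\lambda'\|_2\big).$$

By (11), each mixed moment of fixed order $p$ differs by at most $n^{p/2-k}$ from its value for independent uniform signs. All coefficients are $O(n^{-1/2})$, so these moments converge to those of a pair of standard Gaussians with correlation $\cos\theta$. By the method of moments, the pair converges in distribution. The probability in question thus tends to the Gaussian quadrant probability $\theta/(2\pi)>\delta/10$, a contradiction. ∎

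We now compare a packing with a bound on the number of traces, as in Dudley (1978). We use the lemma of Sauer (1972): a set system of VC dimension at most $m$ has at most $(\mathrm eM/m)^m$ traces on any set of at most $M$ points, where $M\ge m$. Homogeneous halfspaces in $\mathbb R^m$ have VC dimension $m$.

**Proof of Theorem 6.** By monotonicity we may take $m=\lfloor(1-\varepsilon)n\rfloor$. Let $\delta>0$ be small, depending only on $\varepsilon$. Let $n$ be large and take $R$ from Lemma 4. Below, $C_1\ge2$ and $C_2$ are absolute constants.

The points of $[1,2]^n$ within angle $\delta$ of a given vector lie in a cylinder of length $2\sqrt n$ and radius $2\delta\sqrt n$. For large $n$ its volume is at most $(C_1\delta)^n$. We can therefore choose greedily a set $\Lambda$ of generic vectors, at pairwise angles at least $\delta$, with

$$|\Lambda|=\lceil(C_1\delta)^{-n}\rceil\le\delta^{-n}.$$

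Draw $M=\lceil30n\delta^{-1}\log(1/\delta)\rceil$ independent uniform elements of $I$. By Lemma 4, the sample fails to distinguish a given pair $A(\lambda),A(\lambda')$ with probability at most $\delta^{3n}$. So there is a set $B\subseteq I$, with $|B|\le M$, on which the traces $A(\lambda)\cap B$, $\lambda\in\Lambda$, are all different.

Call an inequality (2) *reduced* if it has a nested system with at most $m$ terms and all $K_i\le2N$. We count the sets

$$\{c\in B:\ \pi_c\le\tfrac12\} \tag{12}$$

that arise from reduced inequalities. There are at most $N$ multipliers modulo $N$. Let $Z(Y)$ be the number of strictly increasing divisor chains that start at 1 and are bounded by $Y\ge1$. Then $Z(Y)=1$ for $Y<2$, and

$$Z(Y)=1+\sum_{2\le k\le Y}Z(Y/k).$$

Induction gives $Z(Y)\le Y^2$.

Once the multiplier and the chain are fixed, (3) shows that $\pi_c\le\frac12$ is the homogeneous linear condition

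$$\sum_i\omega_i\Big(\{K_itc/N+d_i/2\}-\tfrac12\Big)\le0$$

on $\omega$. Hence the number of sets (12) is at most

$$4N^3(\mathrm eM/m)^m\le4\cdot8^n\big(C_2\delta^{-1}\log(1/\delta)\big)^{(1-\varepsilon)n}.$$

For small enough $\delta$ this is less than $|\Lambda|$. Fix $\lambda\in\Lambda$ such that $A(\lambda)\cap B$ is not among the sets (12).

For each $c\in B$, select whichever of $c$ and $R-c$ belongs to $A(\lambda)$. Let $B'$ be the set of selected elements. Put $\bar x_c=4$ for $c\in B'$ and $\bar x_c=0$ otherwise.

We claim that $\bar x\in Q_m(N,R)$. If not, some inequality with at most $m$ steps has all its coefficients on $B'$ below $\frac14$. Lemma 1 with $H=2$, together with $\sigma\ge1/N$, then gives a reduced inequality with $\pi'_c<\frac12$ on $B'$. Validity implies $\pi'_c+\pi'_{R-c}\ge1$. So its set (12) is exactly $A(\lambda)\cap B$, a contradiction.

Finally, the inequality of Lemma 3 has $\pi\bar x\le4MR/N$. Thus $\rho(N,m)\ge N/(4MR)$, where $M=O_\varepsilon(n)$ and $R\le n^{C'}$. ∎

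## 7. Extension to polyhedra with continuous variables

Consider the constraint

$$\sum_{j=1}^{N-1}\frac jNx_j+s^+-s^-\equiv\frac rN\pmod1,\qquad x\in\mathbb Z_+^{N-1},\quad s^+,s^-\ge0.$$

In the $n$-step MIR inequality for this set, the coefficients of $s^\pm$ are $\lim_{\eta\downarrow0}g(\pm t\eta)/\eta$ (Gomory and Johnson, 1972a; Kianfar and Fathi, 2009). Define the relaxations and their ratio as in Section 2.

The lower bounds on the ratio in Theorems 3 and 6 remain true, because the points constructed there can be extended by $s^+=s^-=0$.

Lemmas 1 and 2 are inequalities on all of $\mathbb R$ between piecewise linear functions that vanish at 0. Dividing by $|u|$ and letting $u\to0$ from either side gives the same inequalities for the coefficients of $s^\pm$. Hence Corollary 1 and Theorem 4(b,c) also hold, with the same constants. The upper bound of Theorem 5 follows for those $m$ with $2^{m-1}\ge(\log X)^4$. For smaller $m$ its proof uses Theorem 4(a), which we have established only in the pure integer case.
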